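# Strategic Batch Learning with Unordered Manipulation Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic batch learning, a learner starts from labeled, unmanipulated data. It then repeatedly publishes a classifier and observes an unlabeled batch of manipulated responses. The manipulation graph is unknown, and the existing guarantees for this protocol assume a totally ordered class of candidate graphs. We show that improper learners need no order. For every finite graph class $\mathcal G$ containing the true graph and every hypothesis class of finite VC-dimension, $O(\log(|\mathcal G|/\delta)/\epsilon)$ rounds suffice for agnostic learning with the strategic loss. In the worst case this is optimal up to a factor of $\log(1/\epsilon)$, for constant $\delta$. The sample sizes are polynomial in $\log(|\mathcal G|/\delta)$, $1/\epsilon$, and the primal and dual VC-dimensions. If the best candidate misdescribes an $\alpha$-fraction of the agents, the loss grows by only $O(\alpha)$. For halfspaces in $\mathbb R^n$ and any $k$-parameter semialgebraic graph class, $\tilde O(n^2k^2/\epsilon)$ rounds suffice. In contrast, proper learners need $e^{\Omega(n)}$ rounds already for one $n$-parameter family of norm costs.

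## 1. Introduction

Suppose that a lender publishes its approval rule once per quarter. Applicants can open accounts, move debt between cards, or change when their income is reported. The lender has many plausible models of what these actions cost, and does not know which one is right. Repayment takes years, so a quarter of experience yields only a stack of applications without outcomes. Each stack may be large, but the number of quarters available for experiments is small. How many does the lender need?

Lechner, Urner and Ben-David (2023) formalized this question as *strategic batch learning*. They answered it when the candidate manipulation graphs are totally ordered, as happens when costs are known up to one scale factor. Binary search then finds a near-optimal rule in $O(\log(1/\epsilon))$ rounds. With two unknown costs the order is already lost, because one model can be more permissive about debt and another about income.

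Without an order, the obvious strategy is to try the best rule for each model in turn. This takes one round per model, and the number of models is typically exponential in the number of unknown costs. For a learner that publishes only members of its hypothesis class, we show that an exponential cost is unavoidable.

Our main result is that an improper learner needs a number of rounds that is only *logarithmic* in the number of models. This holds for every finite graph class, with no assumption on its structure or its degrees, and without realizability. The learner does not try to identify the true graph. It lets the rules tailored to the candidate graphs vote. We prove that whenever the vote performs worse than its voters predict, a randomly thinned vote exposes a proportional share of the voters as wrong. The rejected applications of a single round suffice to detect this.

### 1.1. Related Work

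Strategic classification was formalized by Hardt et al. (2016). We use the manipulation graphs of Zhang and Conitzer (2021) and the strategic loss of Lechner and Urner (2022). This loss also charges for the social burden (Milli et al., 2019) of forcing qualified agents to manipulate. For a known graph, every VC class is improperly learnable with it (Montasser et al., 2019; Lechner & Urner, 2022).

The closest work is Lechner et al. (2023). Their agnostic theorem assumes a total order and a joint loss class of finite VC-dimension. Where it applies, it uses fewer rounds than ours and its learner is proper. We borrow their idea of comparing a manipulated batch with an unmanipulated sample.

Cohen et al. (2024) study finite graph classes of out-degree at most $\Delta$. Their PAC learner sees the label, the original features and the manipulated features of each agent. Its sample complexity is polynomial in $\Delta$, and its agnostic guarantee loses a factor of $\Delta$. Ahmadi et al. (2024) give online bounds for graph classes from labels and manipulated features, and Shao et al. (2023) treat personalized manipulations. These works measure the classification error after manipulation, so their bounds are not formally comparable with ours. Observation 4.3 shows that our round bound is false for that loss. In adversarially robust learning, unknown perturbations have been handled through attack oracles or ordered classes (Montasser et al., 2021; Lechner, Pathak & Urner, 2023).

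Several of our tools are known.

- Thresholding a vote at a random level is the rounding behind the Lovász extension (Lovász, 1983). General submodular minimization uses a number of queries that grows with the ground set (e.g., Axelrod et al., 2020), whereas our round bound does not.
- Comparing sets through random maxima comes from Flajolet and Martin (1985) and Broder (1997).
- Biasing exponential weights towards optimistic models follows Zhang (2022) and Foster et al. (2023).
- For halfspaces we adapt the container construction of Braverman et al. (2021). We use quantifier elimination as Filmus et al. (2026) do for known costs.

The new ingredient is the inequality given by Lemmas 3.3 and 3.4. It bounds the excess loss of a vote by a universal constant times a quantity that one unlabeled round can measure.

### 1.2. Overview of the results

Section 3.1 gives the main algorithm. It starts from one classifier for each graph in a finite class $\mathcal G$. Within $O(\log(|\mathcal G|/\delta)/\epsilon)$ rounds it competes with the classifier that belongs to the true graph, or to a nearby graph (Theorem 3.2). Section 3.2 deduces agnostic learnability of every VC class under every finite graph class, in the same number of rounds (Theorem 3.7). Section 3.3 treats halfspaces under infinite, semialgebraic graph classes (Theorem 3.8).

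Section 4 gives three lower bounds. Some finite classes require $\Omega(\log|\mathcal G|/(\epsilon\log(1/\epsilon)))$ rounds (Theorem 4.1). Proper learning of halfspaces under an unknown norm can require exponentially many rounds (Theorem 4.2). If social burden is removed from the loss, even improper learners can require $\Omega(|\mathcal G|)$ rounds (Observation 4.3).

Our results concern rounds and samples, and we make no claim of computational efficiency. All proofs are in the Appendix.

## 2. Setup

**Basic learning theoretic notions.** Let $P$ be an unknown distribution over $\mathcal X\times\{0,1\}$ with marginal $P_{\mathcal X}$. We identify a classifier with the set of points that it accepts. For a hypothesis class $\mathcal H$, let $d\ge1$ and $d^*\ge1$ bound its VC-dimension and its dual VC-dimension. One can always take $d^*<2^{d+1}$ (Assouad, 1983). We write $\hat P_Z$ for the empirical distribution of a sample $Z$. For a probability vector $w$ on $\mathcal G$, we write $\langle w,f\rangle=\sum_g w(g)f(g)$. Throughout, $\epsilon,\delta\in(0,1/2)$, and we make the usual measurability assumptions.

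**Strategic classification.** A manipulation graph $g$ is a directed graph on $\mathcal X$. Let $B_g[x]$ consist of $x$ and its out-neighbors. The agents who can obtain acceptance from $h$ form the set
$$R_g(h)=\{x: B_g[x]\cap h\neq\emptyset\}.$$

**Definition 2.1** (Strategic loss; Lechner & Urner, 2022)**.** The strategic loss of $h$ under $g$ is
$$L^g(h)=P(y=1,\ x\notin h)+P(y=0,\ x\in R_g(h)).$$
Its empirical version on a labeled sample $Z$ is $L^g_Z(h)$.

The true graph is $g^\star$, and we abbreviate its neighborhoods, sets and loss by $B_\star$, $R_\star$ and $L^\star$. Let $\mathrm{opt}(\mathcal H)=\inf_{h\in\mathcal H}L^\star(h)$. The learner knows a graph class $\mathcal G$, which need not contain $g^\star$.

**Definition 2.2** (Misspecification)**.** Let $\alpha(\mathcal G)=\inf_{g\in\mathcal G}P_{\mathcal X}\{x:B_g[x]\ne B_\star[x]\}$.

This quantity is zero when $g^\star\in\mathcal G$. Our learners do not need to know it.

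**Definition 2.3** (Batch protocol; Lechner et al., 2023)**.** The learner first receives an i.i.d. labeled sample from $P$. In each round it publishes a classifier $h$, and $m$ fresh agents are drawn i.i.d. from $P_{\mathcal X}$. An agent $x\in R_\star(h)\setminus h$ reports some point of $B_\star[x]\cap h$. Every other agent reports $x$. The learner sees only the reports. After $T$ rounds it publishes its output. The learner is *proper* if all the classifiers it publishes belong to $\mathcal H$.

Let $Z'$ be the batch before manipulation. The reports outside $h$ are exactly the points of $Z'$ outside $R_\star(h)$. Hence the learner can compute
$$\hat P_{Z'}\big(E\setminus R_\star(h)\big)\quad\text{for any set }E\text{ that it knows.}\tag{1}$$
Our algorithms use no other feedback. Their guarantees therefore hold however the agents choose among accepted reports, even if the agents collude and know the entire history.

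## 3. Improper Batch Learning

### 3.1. Finite Graph Classes

Let $\mathcal G$ be finite, and suppose that each $g\in\mathcal G$ comes with a classifier $h_g$. Think of $h_g$ as the rule we would publish if we knew that $g$ were true.

**Definition 3.1** (Cells)**.** Let $\mathcal C$ be a finite partition of $\mathcal X$ into *cells* such that each $h_g$ is a union of cells. Let $C_g(x)$ be the set of cells that meet $B_g[x]$, and put
$$\rho(g)=P_{\mathcal X}\{x:C_g(x)\ne C_\star(x)\}.$$
Let $\Delta$ be a known upper bound on $|C_g(x)|$ over all $x$ and all $g\in\mathcal G\cup\{g^\star\}$.

Such a partition always exists, and $\Delta=|\mathcal C|$ is always valid.

**Theorem 3.2.** *For every $P$ and $g^\star$, with probability at least $1-\delta$, Algorithm 2 outputs a classifier $\hat h$ with*
$$L^\star(\hat h)\le\min_{g\in\mathcal G}\big(L^g(h_g)+66\rho(g)\big)+\epsilon .$$
*It uses $T$ rounds, batches of size $m$, and an initial sample of size $O(Tm)$, where*
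$$T=O\Big(\frac{\log(|\mathcal G|/\delta)}{\epsilon}\Big),\qquad m=O\Big(\frac{\log(2\Delta)}{\epsilon^3}+\frac{\log(|\mathcal G|/\delta)}{\epsilon^2}\Big).$$

We build the algorithm in four steps. Fix an integer $q\ge1$, put $\gamma=1/q$, and let $w$ be a probability vector on $\mathcal G$.

**Votes.** Give each cell $c$ the *grade*
$$a(c)=\big\lfloor q\cdot w\{g:c\subseteq h_g\}\big\rfloor .$$
For $i\in[q]$, the *vote* $v_i(w)$ is the union of the cells of grade at least $i$. Let $\bar L(w)=\frac1q\sum_{i=1}^q L^\star(v_i(w))$.

If all graphs were equal to $g^\star$, then $\bar L(w)$ would exceed the average loss of the voters by at most $\gamma$. In general, an agent may reach a high-grade cell that the voters consider out of its reach. The rejections under a vote need not reveal this, because each voter may predict that the agent is accepted through some other cell.

**Thinning.** To tell these routes apart, we break ties between grades at random. Let $J=\lceil\log_2(4\Delta)\rceil$ and $K=(q+1)(J+1)$. Draw independent nonnegative integers $\Gamma(c)$ with $\Pr[\Gamma(c)\ge j]=2^{-j}$. Give each cell a *level* and a *score*:
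$$\lambda(c)=\min\{\Gamma(c),J\},\qquad \sigma(c)=(J+1)a(c)+\lambda(c)\in\{0,\dots,K-1\}.$$
For $0\le j\le K$, let $u_j$ be the union of the cells of score at least $j$. The *reach* of $x$ under $g$ is $r_g(x)=\max_{c\in C_g(x)}\sigma(c)$. Thus
$$x\in R_g(u_j)\iff r_g(x)\ge j.\tag{2}$$

**Lemma 3.3.** *With $x\sim P_{\mathcal X}$ independent of $\lambda$,*
$$\bar L(w)\le\sum_g w(g)L^g(h_g)+2\sum_g w(g)\Pr_{x,\lambda}[r_g(x)\ne r_\star(x)]+\gamma .$$

**Choosing one probe.** Testing every reach would take about $K$ rounds. Instead we test each agent only near the reach that the voters predict for it. Let $\mu(x)$ be the least $j$ with $w\{g:r_g(x)\le j\}\ge1/2$. Independently draw $x_0\sim P_{\mathcal X}$ and a fair bit $b$, and set
$$u=u_{\mu(x_0)+b},\qquad W=\{x:\mu(x)=\mu(x_0)\},\qquad e(g)=P_{\mathcal X}\big(R_g(u)\,\triangle\,R_\star(u)\mid W\big).\tag{3}$$
The agent $x_0$ will not appear in the next batch, but the other members of $W$ can stand in for it.

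**Lemma 3.4.** *With expectations over $\lambda$, $x_0$ and $b$, every $g\in\mathcal G$ satisfies $\mathbb E\,e(g)\le\rho(g)$. Moreover,*
$$\sum_g w(g)\Pr_{x,\lambda}[r_g(x)\ne r_\star(x)]\le4\,\mathbb E\langle w,e\rangle .$$

Together, the two lemmas bound the excess loss of the votes by $8\,\mathbb E\langle w,e\rangle+\gamma$. The factor $8$ does not depend on $K$, which is why $\Delta$ does not enter the round complexity.

**Measuring without labels.** A *fresh block* $Z$ consists of $m$ examples of the initial sample that have not been used before. After publishing $u$, the learner can use (1) to compute
$$\widehat{\mathrm{Dis}}(g,u,W)=\hat P_{Z'}\big((W\cap R)\setminus R_\star(u)\big)+\hat P_Z(W\setminus R)-\hat P_{Z'}\big((W\setminus R)\setminus R_\star(u)\big),\tag{4}$$
where $R=R_g(u)$. This is an unbiased estimate of $P_{\mathcal X}\big(W\cap(R\,\triangle\,R_\star(u))\big)$.

> **Algorithm 1** Probe$(w)$
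>
> 1. Draw $\lambda$ and $b$, and take an unused point $x_0$ of the initial sample. Define $u$ and $W$ by (3).
> 2. Publish $u$, receive a batch, and take a fresh block $Z$.
> 3. For each $g\in\mathcal G$, return $\hat e(g)=\widehat{\mathrm{Dis}}(g,u,W)/\hat P_Z(W)$, clipped to $[0,1]$. Return $0$ if the denominator vanishes.

**Lemma 3.5.** *For every $g\in\mathcal G$, we have $\mathbb E|\hat e(g)-e(g)|\le8\sqrt{K/m}$.*

The main algorithm favors graphs that promise a small loss, and penalizes graphs that fail probes. It then tests a few of the resulting votes.

> **Algorithm 2** Strategic batch learning for unordered graph classes
>
> **Parameters:** $q=\lceil91/\epsilon\rceil$, $\delta'=\delta/5$, $T_1=\lceil48q\ln(|\mathcal G|/\delta')\rceil$, $T_2=\lceil2q\ln(1/\delta')\rceil$, and $m=\lceil q^2\max\{64K,\ \ln(8|\mathcal G|T_2/\delta')\}\rceil$.
>
> 1. On a fresh block $Z$, compute $\hat L(g)=L^g_Z(h_g)$ for all $g\in\mathcal G$.
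> 2. For $t=1,\dots,T_1$:
>    - set $w_t(g)\propto\exp\big(-t\hat L(g)/32-\sum_{\tau<t}\hat e_\tau(g)\big)$;
>    - set $\hat e_t\leftarrow\mathrm{Probe}(w_t)$.
> 3. Repeat $T_2$ times:
>    - draw $(t,i)$ uniformly from $[T_1]\times[q]$ and publish $v=v_i(w_t)$;
>    - receive a batch and take a fresh block $Z$;
>    - choose $\hat g\in\arg\min_g\widehat{\mathrm{Dis}}(g,v,\mathcal X)$ and record the value $L^{\hat g}_Z(v)$.
> 4. Output the vote with the smallest recorded value.

### 3.2. General VC-Classes

To apply Theorem 3.2 we need classifiers $h_g$ that generate few cells. The learner for a known graph provides them.

**Lemma 3.6** (after Montasser et al., 2019, and Lechner & Urner, 2022)**.** *For each graph $g$ there is a learner that uses $\tilde O((dd^*+\log(1/\delta))/\epsilon^2)$ labeled examples and always outputs a majority vote $h_g$ of $O(d^*)$ members of $\mathcal H$. With probability at least $1-\delta$, it satisfies $L^g(h_g)\le\inf_{h\in\mathcal H}L^g(h)+\epsilon$.*

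**Theorem 3.7.** *Let $\mathcal H$ have finite VC-dimension, and let $\mathcal G$ be any finite graph class with $|\mathcal G|\ge2$. There is an improper strategic batch learner that, for every $P$ and $g^\star$, with probability at least $1-\delta$ achieves*
$$L^\star(\hat h)\le\mathrm{opt}(\mathcal H)+67\,\alpha(\mathcal G)+\epsilon$$
*in $T=O(\log(|\mathcal G|/\delta)/\epsilon)$ rounds. Its batches have size*
$$m=O\Big(\frac{d^*\log(d^*|\mathcal G|)}{\epsilon^3}+\frac{\log(1/\delta)}{\epsilon^2}\Big),$$
*and its initial sample has size $O(Tm)+\tilde O(dd^*/\epsilon^2)$.*

The number of rounds does not depend on $\mathcal H$. The graphs may have infinite degree, and the strategic loss class may have infinite VC-dimension.

### 3.3. Halfspaces with Parametric Costs

Let $\mathcal X=\mathbb R^n$ and $\tilde x=(x,1)$. Let $\mathcal H_{\rm half}$ consist of the sets $\{x:z\cdot\tilde x\ge0\}$ for $z\in\mathbb R^{n+1}$.

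Call $\mathcal G=\{g_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^k$, a *$k$-parameter semialgebraic class* if the edges $(x,x')$ of $g_\theta$ are defined by a fixed formula $\varphi(\theta,x,x')$. Here $\varphi$ is a Boolean combination of sign conditions on $s$ polynomials of degree at most $D$, where $D\ge2$. Examples include unknown per-feature prices, an unknown Mahalanobis cost, and budgets that depend polynomially on the agent's features.

**Theorem 3.8.** *Let $\mathcal G$ be a $k$-parameter semialgebraic class. There is an improper strategic batch learner that, for every $P$ and $g^\star$, with probability at least $1-\delta$ achieves*
$$L^\star(\hat h)\le\mathrm{opt}(\mathcal H_{\rm half})+67\,\alpha(\mathcal G)+\epsilon$$
*in $T=\tilde O(n^2k^2/\epsilon)$ rounds. Its batches have size $m=\tilde O(n^2/\epsilon^3+n^2k^2/\epsilon^2)$, and its initial sample has size $\tilde O(Tm)$. Here $\tilde O$ hides factors polylogarithmic in $n,k,s,D,1/\epsilon$ and $1/\delta$.*

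The theorem needs no margin, boundedness or smoothness assumption. The proof approximates halfspaces from the inside, since shrinking a classifier never enables a new agent to obtain acceptance. This yields a finite partition, on which $\mathcal G$ can be replaced by a finite subclass.

## 4. Lower Bounds

The bounds in this section hold for randomized learners that know $P$ and receive batches of any size. In all of them, $g^\star\in\mathcal G$.

**Theorem 4.1.** *For all $\epsilon\le2^{-9}$ and $N\ge1/\epsilon$, there are finite classes $\mathcal H$ and $\mathcal G$ with $|\mathcal G|\le N$ for which the following holds. Every learner that achieves loss at most $\mathrm{opt}(\mathcal H)+\epsilon$ with probability at least $1/2$ needs*
$$\Omega\Big(\frac{\log N}{\epsilon\log(1/\epsilon)}\Big)$$
*rounds. This remains true if each report comes with its label and its original features.*

For $N=\lceil1/\epsilon\rceil$, the construction has $\mathrm{VC}(\mathcal H)=1$ and only one point that can manipulate. So the $O(\log(1/\epsilon))$ bound of Lechner et al. (2023) does not extend to unordered classes.

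Next we show that improperness is necessary. For a unit vector $\theta\in\mathbb R^n$, let $\|z\|_\theta=\max\{\|z\|_2,\,2|\theta\cdot z|\}$. Let $g_\theta$ contain the edge $(x,x')$ exactly when $\|x'-x\|_\theta\le1$.

**Theorem 4.2.** *For this graph class, every proper learner for $\mathcal H_{\rm half}$ that achieves loss at most $\mathrm{opt}(\mathcal H_{\rm half})+0.07$ with probability at least $1/2$ needs at least $e^{n/8}/4-1$ rounds.*

Theorem 3.8 learns the same pair of classes in $\tilde O(n^4/\epsilon)$ rounds, for every distribution.

Finally, consider the error after manipulation, $P(\mathbf 1[x\in R_\star(h)]\ne y)$. It differs from the strategic loss only in not charging for qualified agents who gain acceptance by manipulating. A star construction in the spirit of Ahmadi et al. (2023) and Cohen et al. (2024) shows that this charge is essential for our round bound.

**Observation 4.3.** *For every $N\ge2$, there are $\mathcal G$ with $|\mathcal G|=N$ and $\mathcal H$ of VC-dimension $1$ such that some member of $\mathcal H$ always has zero error after manipulation. Yet every learner needs at least $N/2-1$ rounds to reach error below $1/2$ with probability at least $1/2$.*

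## 5. Ethics discussion

Our guarantees concern the final classifier. A probe may have high loss, and it can treat similar applicants differently because of a random draw. Keeping the number of probes small limits this harm but does not remove it. Votes are also harder to explain than a single linear rule, and Theorem 4.2 shows that insisting on the simpler form can be exponentially expensive. Finally, a small average loss does not imply that burdens are shared fairly between groups. An application would need separate safeguards for these concerns.

## References

Ahmadi, S., Blum, A., and Yang, K. Fundamental bounds on online strategic classification. *EC*, 2023.

Ahmadi, S., Yang, K., and Zhang, H. Strategic Littlestone dimension: Improved bounds on online strategic classification. arXiv:2407.11619, 2024.

Assouad, P. Densité et dimension. *Annales de l'Institut Fourier*, 33(3), 1983.

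Axelrod, B., Liu, Y. P., and Sidford, A. Near-optimal approximate discrete and continuous submodular function minimization. *SODA*, 2020.

Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 36(4), 1989.

Braverman, M., Kol, G., Moran, S., and Saxena, R. R. Near optimal distributed learning of halfspaces for two parties. *COLT*, 2021.

Broder, A. Z. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

Cohen, L., Mansour, Y., Moran, S., and Shao, H. Learnability gaps of strategic classification. *COLT*, 2024.

Filmus, Y., Moran, S., Nesterova, E., Rosenfeld, N., and Shlimovich, A. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.

Flajolet, P. and Martin, G. N. Probabilistic counting algorithms for data base applications. *JCSS*, 31(2), 1985.

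Foster, D. J., Golowich, N., Qian, J., Rakhlin, A., and Sekhari, A. Model-free reinforcement learning with the decision-estimation coefficient. *NeurIPS*, 2023.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. Strategic classification. *ITCS*, 2016.

Lechner, T., Pathak, V., and Urner, R. Adversarially robust learning with uncertain perturbation sets. *NeurIPS*, 2023.

Lechner, T. and Urner, R. Learning losses for strategic classification. *AAAI*, 2022.

Lechner, T., Urner, R., and Ben-David, S. Strategic classification with unknown user manipulations. *ICML*, 2023. (Cited as Lechner et al., 2023.)

Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

Milli, S., Miller, J., Dragan, A. D., and Hardt, M. The social cost of strategic classification. *FAT\**, 2019.

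Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

Montasser, O., Hanneke, S., and Srebro, N. Adversarially robust learning with unknown perturbation sets. *COLT*, 2021.

Moran, S. and Yehudayoff, A. Sample compression schemes for VC classes. *JACM*, 63(3), 2016.

Renegar, J. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 13(3), 1992.

Shao, H., Blum, A., and Montasser, O. Strategic classification under unknown personalized manipulation. *NeurIPS*, 2023.

Zhang, H. and Conitzer, V. Incentive-aware PAC learning. *AAAI*, 2021.

Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2), 2022.

## A. Standard tools

**Fact A.1** (Nets; Blumer et al., 1989)**.** Let a family of sets have growth function $\Pi$, and draw $m\ge8/\epsilon$ i.i.d. points. The probability that the sample misses some member of measure greater than $\epsilon$ is at most $2\Pi(2m)2^{-\epsilon m/2}$.

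**Fact A.2** (Quantifier elimination; Renegar, 1992)**.** Consider a formula with $k$ free real variables, one block of $n$ existential quantifiers, and $r$ polynomials of degree at most $D\ge2$. It is equivalent to a quantifier-free formula with $(rD)^{O(nk)}$ polynomials of degree $(rD)^{O(n)}$.

**Fact A.3** (Warren's bound; see Goldberg & Jerrum, 1995)**.** Any $r\ge k$ polynomials of degree at most $D$ in $k$ real variables realize at most $(8eDr/k)^k$ sign patterns in $\{-,0,+\}^r$.

**Fact A.4.** Let $Y_1,\dots,Y_T\in[0,1]$ be adapted to a filtration, and let $\mathbb E_t$ denote expectation given the history before step $t$. Each of the following holds with probability at least $1-\delta'$:
$$\sum_t\mathbb E_tY_t\le2\sum_tY_t+2\ln\frac1{\delta'},\qquad\sum_tY_t\le2\sum_t\mathbb E_tY_t+\ln\frac1{\delta'}.$$

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp\sum_t(\mathbb E_tY_t/2-Y_t)$ and $\exp\sum_t(Y_t-2\mathbb E_tY_t)$ both have expectation at most $1$. Apply Markov's inequality. □

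## B. Proofs

### B.1. Finite Graph Classes

**Claim B.1.** *Let $A$ and $A'$ be nonempty sets of at most $\Delta$ cells each. Then*
$$\Pr\Big[\max_A\lambda\ne\max_{A'}\lambda\Big]\ge\frac{|A\setminus A'|}{2|A|}.$$

*Proof.* We may assume $A\ne A'$, so that $U=A\cup A'$ has at least two cells. Let $X_j=|\{c\in U:\Gamma(c)\ge j\}|$. Given $X_0,\dots,X_j$, the variable $X_{j+1}$ is binomial with parameters $X_j$ and $1/2$.

Let $\tau$ be the first index with $X_\tau\le1$. Given $\tau$ and $X_{\tau-1}=r\ge2$, the probability that $X_\tau=1$ is $r/(r+1)\ge2/3$. Also,
$$\Pr[\tau>J]=\Pr[X_J\ge2]\le\binom{2\Delta}{2}4^{-J}\le\frac18.$$
If $\tau\le J$ and $X_\tau=1$, then $\lambda$ has a unique maximizer on $U$. A unique maximizer therefore exists with probability at least $2/3-1/8>1/2$.

By symmetry, conditioned on its existence the maximizer is uniform on $U$. If it lies in $A\triangle A'$, the two maxima differ. Finally,
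$$\frac{|A\triangle A'|}{|U|}=1-\frac{|A\cap A'|}{|U|}\ge1-\frac{|A\cap A'|}{|A|}=\frac{|A\setminus A'|}{|A|}.\qquad\square$$

**Proof of Lemma 3.3.** We compare the losses on each example.

Consider a positive example $(x,1)$ with $x$ in cell $c$. The average loss of the votes is
$$1-a(c)/q\le w\{g:x\notin h_g\}+\gamma.\tag{5}$$

Now consider a negative example $(x,0)$. Let $A$ be the set of cells of highest grade in $C_\star(x)$, and call that grade $a^\star$. Then $x\in R_\star(v_i(w))$ exactly when $i\le a^\star$, so the average loss of the votes is $a^\star/q$.

If $c\subseteq h_g$ and $c\in C_g(x)$, then $x\in R_g(h_g)$. So every $c\in A$ satisfies
$$a^\star/q\le w\{g:c\subseteq h_g\}\le w\{g:x\in R_g(h_g)\}+w\{g:c\notin C_g(x)\}.$$
Averaging over $c\in A$ gives
$$a^\star/q\le w\{g:x\in R_g(h_g)\}+\sum_gw(g)\frac{|A\setminus C_g(x)|}{|A|}.\tag{6}$$

We claim that $|A\setminus C_g(x)|/|A|\le2\Pr_\lambda[r_g(x)\ne r_\star(x)]$. If the highest grade in $C_g(x)$ is not $a^\star$, then the reaches always differ, because levels lie in $\{0,\dots,J\}$. Otherwise, let $A'\subseteq C_g(x)$ be its set of cells of grade $a^\star$. The reaches then differ exactly when $\max_A\lambda\ne\max_{A'}\lambda$. Since $A\setminus C_g(x)\subseteq A\setminus A'$, Claim B.1 gives the inequality.

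Substitute this into (6), and integrate (5) and (6) against $P$. The disagreement term is nonnegative, so its integral over the negative examples is at most its integral against $P_{\mathcal X}$. □

**Proof of Lemma 3.4.** Given $\lambda$, each level set of $\mu$ is chosen as $W$ with probability equal to its mass. By the law of total probability,
$$\mathbb E\,e(g)=\Pr_{x,\lambda,b}\big[x\in R_g(u_{\mu(x)+b})\,\triangle\,R_\star(u_{\mu(x)+b})\big].\tag{7}$$
By (2), this event requires $C_g(x)\ne C_\star(x)$. This proves the first statement.

For the second, fix $x$ and $\lambda$ and omit them from the notation. Let $D_b$ be the weight of the graphs for which the event in (7) holds with bit $b$. By the definition of $\mu$, both $w\{r_g\le\mu\}$ and $w\{r_g\ge\mu\}$ are at least $1/2$. Using (2), there are three cases.

- If $r_\star=\mu$, then $D_0=w\{r_g<\mu\}$ and $D_1=w\{r_g>\mu\}$, so $D_0+D_1=w\{r_g\ne r_\star\}$.
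- If $r_\star<\mu$, then $D_0=w\{r_g\ge\mu\}\ge1/2$.
- If $r_\star>\mu$, then $D_1=w\{r_g\le\mu\}\ge1/2$.

In each case $w\{r_g\ne r_\star\}\le2(D_0+D_1)=4\,\mathbb E_bD_b$. Take expectations over $x$ and $\lambda$. □

**Proof of Lemma 3.5.** Condition on $\lambda$, $x_0$ and $b$. Put $\pi=P_{\mathcal X}(W)$, which is almost surely positive, and put $\hat\pi=\hat P_Z(W)$. Let $\hat\beta$ be the estimate (4), whose mean is $\beta=\pi e(g)$. We claim that
$$|\hat e(g)-e(g)|\le\frac2\pi\big(|\hat\beta-\beta|+|\hat\pi-\pi|\big).$$
If $\hat\pi<\pi/2$, the right side exceeds $1$ and the claim is trivial. Otherwise it follows from
$$\frac{\hat\beta}{\hat\pi}-e(g)=\frac{(\hat\beta-\beta)+e(g)(\pi-\hat\pi)}{\hat\pi},$$
because $e(g)\in[0,1]$ and clipping can only reduce the error.

The quantity $\hat\pi$ and the three terms of $\hat\beta$ are empirical frequencies of subsets of $W$. Each therefore has mean absolute error at most $\sqrt{\pi/m}$. So the conditional expected error is at most $8/\sqrt{m\pi}$.

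Let $\pi_0,\dots,\pi_{K-1}$ be the masses of the level sets of $\mu$. Averaging over $x_0$ and applying Cauchy–Schwarz gives $8\sum_j\sqrt{\pi_j/m}\le8\sqrt{K/m}$. □

**Proof of Theorem 3.2.** Fix a graph $g^\circ$ attaining the minimum, and write $L^\circ=L^{g^\circ}(h_{g^\circ})$ and $\rho^\circ=\rho(g^\circ)$. By (1), the run depends only on the unmanipulated data and the learner's coins. Let $\mathbb E_t$ condition on all such data and coins used before probe $t$. We will exclude five events, each of probability at most $\delta'$.

*Step 1: one round.* By Hoeffding's inequality, outside a first event we have $|\hat L(g)-L^g(h_g)|\le\gamma$ for all $g$. The choice of $m$ gives $8\sqrt{K/m}\le\gamma$. Lemmas 3.3–3.5 now yield
$$\bar L(w_t)\le\langle w_t,\hat L\rangle+8\,\mathbb E_t\langle w_t,\hat e_t\rangle+10\gamma,\qquad\mathbb E_t\,\hat e_t(g^\circ)\le\rho^\circ+\gamma.\tag{8}$$

*Step 2: the potential.* Let
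$$\Phi_t=\sum_g\exp\Big(-t\hat L(g)/32-\sum_{\tau\le t}\hat e_\tau(g)\Big),$$
so that $\Phi_0=|\mathcal G|$. Let $\Psi_t$ be the normalizing sum of $w_t$. Jensen's inequality and the bound $e^{-y}\le1-y/2$ on $[0,1]$ give
$$\frac{\Phi_{t-1}}{\Psi_t}=\langle w_t,\exp(\hat L/32)\rangle\ge\exp\frac{\langle w_t,\hat L\rangle}{32},\qquad\frac{\Phi_t}{\Psi_t}=\langle w_t,\exp(-\hat e_t)\rangle\le\exp\Big(-\frac{\langle w_t,\hat e_t\rangle}2\Big).$$
Divide the first relation by the second, take logarithms, and sum over $t\le T_1$. Bounding $\Phi_{T_1}$ from below by its $g^\circ$ term gives
$$\sum_t\big(\langle w_t,\hat L\rangle+16\langle w_t,\hat e_t\rangle\big)\le T_1\hat L(g^\circ)+32\sum_t\hat e_t(g^\circ)+32\ln|\mathcal G|.\tag{9}$$

*Step 3: the average vote.* By Fact A.4, outside two more events,
$$8\sum_t\mathbb E_t\langle w_t,\hat e_t\rangle\le16\sum_t\langle w_t,\hat e_t\rangle+16\ln\frac1{\delta'},\qquad\sum_t\hat e_t(g^\circ)\le2T_1(\rho^\circ+\gamma)+\ln\frac1{\delta'}.$$
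Combining these with (8), (9) and $\hat L(g^\circ)\le L^\circ+\gamma$, we obtain
$$\Lambda:=\frac1{T_1}\sum_t\bar L(w_t)\le L^\circ+64\rho^\circ+75\gamma+\frac{48\ln(|\mathcal G|/\delta')}{T_1}\le L^\circ+64\rho^\circ+76\gamma.$$

*Step 4: selection.* Condition on the first $T_1$ rounds. Each vote drawn in line 3 has expected loss $\Lambda\le1$. By Markov's inequality, its loss exceeds $\Lambda+\gamma$ with probability at most $1/(1+\gamma)\le1-\gamma/2$. So outside a fourth event, one of the $T_2$ drawn votes has loss at most $\Lambda+\gamma$.

For each drawn vote $v$ and each $g$, consider the three frequencies in (4) and the empirical loss $L^g_Z(v)$. By Hoeffding's inequality, outside a fifth event all $4|\mathcal G|T_2$ of these quantities are within $\gamma$ of their means. Since $v$ is a union of cells,
$$P_{\mathcal X}\big(R_{\hat g}(v)\triangle R_\star(v)\big)\le P_{\mathcal X}\big(R_{g^\circ}(v)\triangle R_\star(v)\big)+6\gamma\le\rho^\circ+6\gamma.$$
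The left side bounds $|L^{\hat g}(v)-L^\star(v)|$. Hence each recorded value is within $\rho^\circ+7\gamma$ of $L^\star(v)$. The output therefore satisfies
$$L^\star(\hat h)\le\Lambda+\gamma+2(\rho^\circ+7\gamma)\le L^\circ+66\rho^\circ+91\gamma,$$
and $91\gamma\le\epsilon$. The bounds on rounds and samples follow from the parameters of Algorithm 2, using $K=O(\log(2\Delta)/\epsilon)$. □

### B.2. General VC-Classes

**Proof of Lemma 3.6.** We include the compression argument of Montasser et al. (2019), which builds on Moran and Yehudayoff (2016), because we need the form of its output.

Call a labeled sequence *realizable* if some member of $\mathcal H$ has zero strategic loss on it under $g$. Fix a rule that selects one such member for each realizable sequence. Let $k_1=O(d)$ and $k_2=O(d^*)$ be sufficiently large.

Given a sample $S$ of size $m_0$, apply the rule to all realizable sequences of at most $k_1$ examples of $S$. Let $\mathcal F$ be the set of majority votes of $k_2$ of the resulting hypotheses, with repetitions allowed. The learner outputs a minimizer of $L^g_S$ over $\mathcal F$.

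Fix $h\in\mathcal H$. We claim that some $f\in\mathcal F$ has $L^g_S(f)\le L^g_S(h)$. Let $S'$ be the part of $S$ on which $h$ has zero loss, which we may assume is nonempty. Put
$$I=\{(x,1):(x,1)\in S'\}\cup\{(x',0):(x,0)\in S',\ x'\in B_g[x]\}.$$
A classifier has zero strategic loss on $S'$ exactly when it labels $I$ correctly.

Take any finitely supported distribution on $I$. By Fact A.1, there are $k_1$ points of $I$ such that every member of $\mathcal H$ that labels them correctly has error at most $1/3$ under this distribution. The rule, applied to the examples of $S'$ that generated these points, returns such a member.

The rule has finitely many outputs on sequences of length at most $k_1$ from $S'$. The points of $I$ therefore fall into finitely many error patterns, and the finite minimax theorem applies. It gives a mixture of these outputs that errs with probability at most $1/3$ at every point of $I$. By uniform convergence for the dual class, some $k_2$ outputs approximate this mixture within $1/8$ at every point of $\mathcal X$. Their majority is correct on $I$, which proves the claim.

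Each member of $\mathcal F$ is described by at most $k_1k_2$ sample indices, and there are at most $(m_0+1)^{k_1k_2}$ descriptions. For a fixed description, the remaining examples are independent of the classifier. Hoeffding's inequality and a union bound give, with probability at least $1-\delta/2$,
$$\max_{f\in\mathcal F}|L^g(f)-L^g_S(f)|=O\Big(\sqrt{\frac{k_1k_2\log m_0+\log(1/\delta)}{m_0}}\Big).$$
Applying Hoeffding's inequality once more, to a fixed near-optimal $h\in\mathcal H$, completes the proof. □

**Proof of Theorem 3.7.** Use one part of the initial sample to compute $h_g$ for every $g\in\mathcal G$ by Lemma 3.6, with parameters $\epsilon/2$ and $\delta/2$.

Let $g^\circ$ attain $\alpha=\alpha(\mathcal G)$. We need the guarantee of the lemma only for this graph. Every classifier has losses under $g^\circ$ and $g^\star$ that differ by at most $\alpha$. So with probability at least $1-\delta/2$,
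$$L^{g^\circ}(h_{g^\circ})\le\mathrm{opt}(\mathcal H)+\alpha+\epsilon/2.$$

The classifiers $h_g$ involve $r=O(d^*|\mathcal G|)$ members of $\mathcal H$ in total. Let $\mathcal C$ be the partition that these members generate. Sauer's lemma for the dual class gives $|\mathcal C|\le(r+1)^{d^*}$, so we may take $\log(2\Delta)=O(d^*\log(d^*|\mathcal G|))$. Also $\rho(g^\circ)\le\alpha$. Apply Theorem 3.2 to the rest of the sample, with parameters $\epsilon/2$ and $\delta/2$. □

### B.3. Halfspaces with Parametric Costs

**Proof of Theorem 3.8.** We prove the bound with $O(\epsilon)$ in place of $\epsilon$ and failure probability $O(\delta)$. Rescaling then gives the statement. Steps 1, 3 and 4 use disjoint parts of the initial sample.

*Step 1: inner approximations.* Take a set $S_1$ of $m_1=\tilde O(n^2/\epsilon)$ sample points. Let $V$ consist of the vectors $\tilde x$ for $x\in S_1$ and the standard basis of $\mathbb R^{n+1}$. Let $\mathcal E$ consist of the halfspaces $\{x:z\cdot\tilde x\ge0\}$ for which $z$ is a unit vector orthogonal to $n$ linearly independent members of $V$. Then $|\mathcal E|\le M:=2(m_1+n+1)^n$. Let $\mathcal H'$ consist of all intersections of at most $n+1$ members of $\mathcal E$, so that $\log|\mathcal H'|=\tilde O(n^2)$.

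Consider any $h=\{x:z\cdot\tilde x\ge0\}$. Choose a closed orthant containing $z$, and intersect it with the constraints $z'\cdot\tilde x\ge0$ for $x\in S_1\cap h$. The result is a pointed polyhedral cone containing $z$. By Carathéodory's theorem, $z$ is a nonnegative combination of at most $n+1$ of its extreme rays.

Each extreme ray makes $n$ linearly independent constraints tight, so it defines a member of $\mathcal E$. Let $h'\in\mathcal H'$ be the intersection of these members. The nonnegative combination gives $h'\subseteq h$, and membership of the rays in the cone gives $S_1\cap h\subseteq h'$.

Thus $S_1$ misses $h\setminus h'$. The differences between a halfspace and an intersection of $n+1$ halfspaces form a class of VC-dimension $O(n^2\log(2n))$. By Fact A.1, with probability at least $1-\delta$ we have $P_{\mathcal X}(h\setminus h')\le\epsilon$ for all $h$ simultaneously. Since $R_\star(h')\subseteq R_\star(h)$,
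$$\min_{h'\in\mathcal H'}L^\star(h')\le\mathrm{opt}(\mathcal H_{\rm half})+\epsilon.\tag{10}$$

Let $\mathcal C$ be the partition generated by $\mathcal E$. Halfspaces have dual VC-dimension at most $n+1$, so there are at most $\Delta:=(M+1)^{n+1}$ cells. Hence $\log\Delta=\tilde O(n^2)$.

*Step 2: counting behaviors.* Fix a point $x$ and a cell $c$. The condition $c\in C_{g_\theta}(x)$ says that $x\in c$ or
$$\exists x'\ \big(\varphi(\theta,x,x')\text{ and }x'\in c\big).$$
This formula uses at most $s+M$ polynomials. By Fact A.2, its truth is determined by the signs of $((s+M)D)^{O(nk)}$ polynomials in $\theta$, each of degree $((s+M)D)^{O(n)}$.

Let $\Pi(r)$ be the largest possible number of distinct vectors $(C_g(x_1),\dots,C_g(x_r))$ as $g$ ranges over $\mathcal G$. Apply Fact A.3 to the polynomials of all the at most $r\Delta$ pairs $(x_i,c)$. This gives
$$\log\Pi(r)=O\big(k\log(r\Delta)+nk^2\log((s+M)D)\big)=O(k\log r)+\tilde O(n^2k^2).$$

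*Step 3: a finite subclass.* Take $m_2=\tilde O(n^2k^2/\epsilon)$ new sample points. Let $\mathcal G'\subseteq\mathcal G$ contain one graph for each vector realized on these points. Then $\log|\mathcal G'|=\tilde O(n^2k^2)$.

The sets $\{x:C_g(x)\ne C_{g'}(x)\}$, for $g,g'\in\mathcal G$, have growth function at most $\Pi^2$. By Fact A.1, with probability at least $1-\delta$, every $g\in\mathcal G$ has a representative $g'\in\mathcal G'$ for which this set has mass at most $\epsilon$. Write $\alpha=\alpha(\mathcal G)$, and apply this to a graph within $\epsilon$ of the infimum in Definition 2.2. We obtain $g^\circ\in\mathcal G'$ with $\rho(g^\circ)\le\alpha+2\epsilon$.

*Step 4: learning.* For each $g\in\mathcal G'$, let $h_g$ minimize the empirical strategic loss under $g$ over $\mathcal H'$, using $O(\log(|\mathcal H'|/\delta)/\epsilon^2)$ new examples. With probability at least $1-\delta$, the classifier $h_{g^\circ}$ is $\epsilon$-optimal in $\mathcal H'$ for $L^{g^\circ}$.

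Members of $\mathcal H'$ are unions of cells, so their losses under $g^\circ$ and $g^\star$ differ by at most $\rho(g^\circ)$. Together with (10), this gives
$$L^{g^\circ}(h_{g^\circ})\le\mathrm{opt}(\mathcal H_{\rm half})+\alpha+4\epsilon.$$
Apply Theorem 3.2 to $\mathcal G'$ and $\mathcal C$, using the rest of the sample. The output has loss at most $\mathrm{opt}(\mathcal H_{\rm half})+67\alpha+O(\epsilon)$. The bounds on $\log|\mathcal G'|$ and $\log\Delta$ give the stated round and sample complexities. □

### B.4. Lower Bounds

**Proof of Theorem 4.1.** Let $b=\lfloor1/(4\epsilon)\rfloor\ge128$ and $r=\lfloor\log N/\log b\rfloor\ge1$. The domain consists of a point $x_0$ and the *targets* $[r]\times[b]$, which we view as $r$ rows. The example $(x_0,0)$ has mass $1/2$. Each target has label $1$ and mass $1/(2rb)$.

For $a\in[b]^r$, let $U_a=\{(i,a_i):i\in[r]\}$. The graph $g_a$ has an edge from $x_0$ to every target outside $U_a$, and no other edges. Let $\mathcal G=\{g_a\}_a$ and $\mathcal H=\{U_a\}_a$. A manipulating agent chooses the lexicographically first accepted target that it can reach.

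Under $g_a$, a classifier $h\not\subseteq U_a$ has loss at least $1/2$. A classifier $h\subseteq U_a$ has loss $1/2-|h|/(2rb)$. Hence $\mathrm{opt}(\mathcal H)=1/2-1/(2b)$, and success requires $h\subseteq U_a$ and $|h|\ge r/2$.

Draw $a$ uniformly. We simulate the protocol by *tests* of the form "is $a_i=j$?". When a classifier that rejects $x_0$ is published, test its targets in lexicographic order until a test fails or no targets remain. The outcomes determine every report in the batch, and the labels and original features do not depend on $a$. Treat the final output in the same way. In total, at most $T+1$ tests fail. If the learner succeeds, then at least $r/2$ rows have had a successful test.

Call row $i$ *lucky* if one of its first $\lfloor b/16\rfloor$ distinct tests succeeds. Fix all randomness except $a_i$. Until the first success in row $i$, the tests in that row follow a fixed sequence, namely the one made when they all fail. So row $i$ is lucky with probability at most $1/16$.

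By Markov's inequality, with probability at least $3/4$ fewer than $r/4$ rows are lucky. This event intersects the success event. On the intersection, more than $r/4$ rows each contain at least $\lfloor b/16\rfloor$ failed tests. Therefore $T+1\ge r\lfloor b/16\rfloor/4$, which gives the bound. □

**Proof of Theorem 4.2.** With probability $1/2$, let $x=0$ and $y=1$. Otherwise let $x$ be standard Gaussian and $y=0$. Let $F$ be the standard normal distribution function.

Under $g_\theta$, an agent can increase $\theta\cdot x$ by at most $1/2$. The halfspace $\{x:\theta\cdot x\ge0\}$ therefore has loss $F(1/2)/2<0.346$.

Call a halfspace *uninformative* if it is constant, or if it equals $\{x:z\cdot x\ge\beta\}$ for a unit vector $z$ with $|z\cdot\theta|\le1/2$. In the latter case $\|z\|_\theta=1$, while $\|\cdot\|_\theta\ge\|\cdot\|_2$ everywhere. So the agents who can obtain acceptance are exactly those with $z\cdot x\ge\beta-1$, and moving along $z$ to the boundary is a cheapest manipulation. Let the agents respond in this way. Their reports are then the same as under the Euclidean norm.

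Every uninformative halfspace has loss at least $F(1)/2>0.42$. Indeed, the loss is at least $1/2$ if the halfspace is constant or $\beta>0$, and otherwise it equals $F(1-\beta)/2$. An uninformative output therefore fails.

Now draw $\theta$ uniformly from the sphere. Consider a reference run of the learner, with the same data and coins, against agents who use the Euclidean norm. Its $T+1$ published halfspaces are independent of $\theta$. For a fixed unit vector $z$, we have $\Pr[|z\cdot\theta|>1/2]\le2e^{-n/8}$ (Ball, 1997, Lemma 2.2). So with probability at least $1-2(T+1)e^{-n/8}$, all of these halfspaces are uninformative.

On that event, induction on the rounds shows that the true run equals the reference run, and the learner fails. Success with probability $1/2$ thus requires $T+1\ge e^{n/8}/4$. □

**Proof of Observation 4.3.** Let $\mathcal X=\{x_0,x_1,t_1,\dots,t_N\}$, and let $P$ be uniform on $(x_0,0)$ and $(x_1,1)$. In the graph $g_i$, the point $x_1$ can reach every $t_j$. The point $x_0$ can reach $x_1$ and every $t_j$ with $j\ne i$. Let $\mathcal H=\{\{t_j\}:j\in[N]\}$. Under $g_i$, the classifier $\{t_i\}$ has error $0$, and every other classifier has error at least $1/2$.

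Let manipulating agents choose their first available accepted point in the order $x_1,t_1,\dots,t_N$. A batch then depends on $i$ only through whether the first accepted point among $t_1,\dots,t_N$ is $t_i$. Each round and the final output thus amount to at most one guess of $i$. For uniform $i$, the success probability is at most $(T+1)/N$. □
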